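# A One-Inequality Convergence Proof for Approximately Normalized Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

Approximately normalized iterative hard thresholding (ANIHT) is a method for sparse nonlinear least squares. Zhu proved that its scaled steps tend to zero and that its accumulation points are stationary, provided that the Jacobian satisfies restricted boundedness and Lipschitz conditions and the stepsize cap is small enough. We derive this theorem, under the same assumptions on the Jacobian, from one elementary inequality with a free comparison point. The proof needs no Lipschitz estimate for the gradient, no localization of trial points, and no case analysis of supports or coordinates. It covers all caps below $1/L$, where $L$ is an explicit constant smaller than the original one. A short supplement extends the range to $2/L$, and an example shows that the factor 2 cannot be increased in general.

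## 1. Introduction

Compressive sensing [1, 2] reconstructs a sparse vector from a small number of linear measurements. In its nonlinear version [3], the data have the form

$$b=\Phi(x)+\eta,\qquad \|x\|_0\le s. \tag{1}$$

Here $\Phi:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $\eta$ is noise, $1\le s<m<n$, and $\|x\|_0$ counts the nonzero entries of $x$. With $r(x)=\Phi(x)-b$, one estimates $x$ by solving

$$\min\ f(x)=\tfrac12\|r(x)\|^2\quad\text{s.t.}\quad x\in S=\{x\in\mathbb R^n:\|x\|_0\le s\}. \tag{2}$$

We use the Euclidean norm and its operator norm. The Jacobian of $r$ is denoted by $J$, so that $\nabla f=J^\top r$.

For linear $\Phi$, Blumensath and Davies introduced iterative hard thresholding through a quadratic surrogate [4], and later added a normalized stepsize [5]. Pan, Xiu, and Zhou [6] studied a variant with nonnegativity constraints that backtracks only when the support changes. Zhu's ANIHT [7] brings these two stepsize rules to problem (2).

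The main result of [7] is its Theorem 7, the convergence theorem described in the abstract. Its proof has three stages:

1. Gradient differences are estimated on a ball and then integrated.
2. The lengths of trial steps are bounded, in two cases, so that this estimate yields descent.
3. Stationarity of a limit is checked coordinate by coordinate, with further cases.

We know of no other published proof for ANIHT, and the general theorems on projected gradients do not apply as stated. Beck and Eldar [8] and Themelis, Stella, and Patrinos [9] assume a Lipschitz gradient. The assumptions of [7] do not provide one, as $r(x)=(x_1+\sin x_1,0)^\top$ shows. Olikier and Waldspurger [10] dispense with global Lipschitz continuity (see also [11]), but their method tests every step for descent, whereas ANIHT accepts some steps untested.

Our proof replaces the three stages by a single inequality, Lemma 5. We obtain it by expanding the squared residual about the current point. The resulting bound on the remainder involves the residual *only at that point*, so it holds for steps of any length. We also leave a comparison point $y\in S$ free. Taking $y$ to be the current iterate gives descent, termination of the line search, and vanishing steps. Keeping $y$ fixed and passing to the limit gives stationarity.

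The ingredients have precedents. Taylor estimates for the residual are standard in Gauss–Newton analysis [12]. Our constant $L$ appears in Liu, Zhu, and Belkin [13] for unconstrained problems, and in Marumo, Okuno, and Takeda [14] for convex constraints. The latter authors impose their assumptions on a sublevel set and must show that the step stays in it. For a Lipschitz gradient, Lemma 5 corresponds to the envelope inequality [9, Proposition 4.3(ii)], which refines [8, Lemma 2.4]. Taking limits against a fixed comparison point is a device from majorization–minimization; see Razaviyayn, Hong, and Luo [15]. Our contribution is to obtain the inequality directly from the restricted assumptions and to reduce the whole ANIHT theorem to it. None of the cited results is used in the proofs.

Section 2 states the algorithm and gives the complete convergence proof. Section 3 examines larger stepsizes, and Section 4 concludes.

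## 2. Algorithm

The set $S$ is closed. Let $P_S(z)$ be the set of points of $S$ nearest to $z$. Each such point keeps $s$ entries of $z$ of largest magnitude and replaces the others by zero.

**Definition 1** (see [7, 8]). A point $x^*\in S$ is *stationary* for (2), with parameter $\alpha>0$, if

$$x^*\in P_S\big(x^*-\alpha\nabla f(x^*)\big). \tag{3}$$

For $\alpha>0$, put

$$q_\alpha(x,y)=2\langle\nabla f(x),y-x\rangle+\frac1\alpha\|y-x\|^2. \tag{4}$$

Completing the square shows that $P_S(x-\alpha\nabla f(x))$ is the set of minimizers of $q_\alpha(x,\cdot)$ on $S$. Since $q_\alpha(x,x)=0$, condition (3) says that

$$q_\alpha(x^*,y)\ge0\qquad\text{for all }y\in S. \tag{5}$$

We now recall ANIHT. The symbol $x^k(\alpha)$ stands for an arbitrarily chosen element of $P_S(x^k-\alpha\nabla f(x^k))$. The stepsize cap $\bar\alpha$ is called $\alpha_0$ in [7].

*Step 1.* Choose $x^0\in S$, $\bar\alpha>0$, $\sigma>0$, and $\beta\in(0,1)$. Set $k=0$.

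*Step 2.* Let $v^k$ agree with $\nabla f(x^k)$ on $\operatorname{supp}(x^k)$ and vanish elsewhere. Set

$$\alpha_k^0=\min\left\{\bar\alpha,\ \frac{\|v^k\|^2}{\|J(x^k)v^k\|^2}\right\}. \tag{6}$$

*Step 3.* If $x^k(\alpha_k^0)$ has the same support as $x^k$, take $\alpha_k=\alpha_k^0$. Otherwise, take as $\alpha_k$ the first $\alpha$ among $\beta\alpha_k^0,\beta^2\alpha_k^0,\dots$ that passes the test

$$\|r(x^k(\alpha))\|^2\le\|r(x^k)\|^2-\sigma\|x^k(\alpha)-x^k\|^2. \tag{7}$$

*Step 4.* Set $x^{k+1}=x^k(\alpha_k)$, increase $k$ by one, and return to Step 2.

**Remark 2.** The quotient in (6) is read as $+\infty$ when its denominator vanishes. We omit the stopping rule because the results concern infinite sequences. Requiring $x^0\in S$ loses nothing. If $x^0\notin S$ and $x^1$ is defined, then $x^1$ has passed (7). Hence $x^1\in S$ and $\|r(x^1)\|\le\|r(x^0)\|$, and the analysis applies from $x^1$ on.

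The two hypotheses below are those of [7]. Both are imposed on all pairs $x,y\in\mathbb R^n$ with $|\operatorname{supp}(x)\cup\operatorname{supp}(y)|\le2s$.

**Assumption 3.** For a constant $U_{2s}>0$, we have $\|J(x)(x-y)\|\le U_{2s}\|x-y\|$.

**Assumption 4.** For a constant $\mathcal J_{2s}>0$, we have $\|J(x)-J(y)\|\le\mathcal J_{2s}\|x-y\|$.

Set

$$L=U_{2s}^2+\mathcal J_{2s}\|r(x^0)\|. \tag{8}$$

The theorem in [7] requires $\bar\alpha<1/(L+\rho U_{2s}\mathcal J_{2s})$, where $\rho>0$ is a localization radius. Whatever the value of $\rho$, this implies the condition $\bar\alpha<1/L$ used below.

**Lemma 5.** *Let Assumptions 3 and 4 hold. Let $x\in S$ satisfy $\|r(x)\|\le\|r(x^0)\|$, let $\alpha>0$, and let $x^+\in P_S(x-\alpha\nabla f(x))$. Then, for every $y\in S$,*

$$\Big(\frac1\alpha-L\Big)\|x^+-x\|^2\le\|r(x)\|^2-\|r(x^+)\|^2+q_\alpha(x,y). \tag{9}$$

*Proof.* Put $d=x^+-x$ and

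$$w=r(x^+)-r(x)=\int_0^1J(x+td)\,d\;\mathrm dt.$$

All points $x+td$, $t\in\mathbb R$, are supported in $\operatorname{supp}(x)\cup\operatorname{supp}(x^+)$, which has at most $2s$ elements. Apply Assumption 3 to the pair $x+td,\ x+(t-1)d$, and Assumption 4 to the pair $x+td,\ x$. Integrating over $[0,1]$ gives

$$\|w\|\le U_{2s}\|d\|,\qquad\|w-J(x)d\|\le\tfrac12\mathcal J_{2s}\|d\|^2.$$

Therefore

$$
\begin{aligned}
\|r(x^+)\|^2-\|r(x)\|^2&=2\langle\nabla f(x),d\rangle+2\langle r(x),w-J(x)d\rangle+\|w\|^2\\
&\le2\langle\nabla f(x),d\rangle+L\|d\|^2\\
&=q_\alpha(x,x^+)-\Big(\frac1\alpha-L\Big)\|d\|^2.
\end{aligned}
$$

Since $x^+$ minimizes $q_\alpha(x,\cdot)$ on $S$, (9) follows. $\square$

### 2.1. Convergence

The next statement contains [7, Theorem 7]. Put

$$a=\beta\min\Big\{\bar\alpha,\frac1{L+\sigma}\Big\}>0.$$

**Theorem 6.** *Under Assumptions 3 and 4, run ANIHT with $0<\bar\alpha<1/L$. Then every line search terminates, $a\le\alpha_k\le\bar\alpha$ for all $k$, and:*

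*(i) $\|x^{k+1}-x^k\|/\alpha_k\to0$;*

*(ii) every accumulation point $x^*$ of $\{x^k\}$ is stationary for (2). More precisely, (3) holds with $\alpha=\alpha^*$ whenever $(x^k,\alpha_k)\to(x^*,\alpha^*)$ along a subsequence.*

*Proof.* Suppose inductively that $x^k$ is defined and $\|r(x^k)\|\le\|r(x^0)\|$. By Assumption 3 for the pair $x^k,\ x^k-v^k$, the quotient in (6) is at least $1/U_{2s}^2\ge1/L$. Thus $\alpha_k^0=\bar\alpha$.

By (9) with $x=y=x^k$, no stepsize $\alpha\le\bar\alpha$ increases the residual norm, and every $\alpha\le1/(L+\sigma)$ passes (7). Hence $x^{k+1}$ is defined and $\|r(x^{k+1})\|\le\|r(x^k)\|$, which completes the induction. Moreover, either $\alpha_k\ge\beta\bar\alpha$, or $\alpha_k/\beta$ failed (7) and so exceeds $1/(L+\sigma)$. Thus $a\le\alpha_k\le\bar\alpha$.

The nonincreasing sequence $\|r(x^k)\|^2$ converges, so $\delta_k=\|r(x^k)\|^2-\|r(x^{k+1})\|^2\to0$. Lemma 5 now reads

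$$\Big(\frac1{\alpha_k}-L\Big)\|x^{k+1}-x^k\|^2\le\delta_k+q_{\alpha_k}(x^k,y)\qquad\text{for all }y\in S, \tag{10}$$

where $1/\alpha_k-L\ge1/\bar\alpha-L>0$.

(i) Take $y=x^k$ in (10). Then $\|x^{k+1}-x^k\|\to0$, and the claim follows from $\alpha_k\ge a$.

(ii) Any accumulation point $x^*$ lies in $S$, and there is a subsequence along which $(x^k,\alpha_k)\to(x^*,\alpha^*)$ with $\alpha^*\in[a,\bar\alpha]$. Fix $y\in S$ and pass to the limit in (10) along any such subsequence. The left side is nonnegative and $\nabla f$ is continuous, so $q_{\alpha^*}(x^*,y)\ge0$. This is (5). $\square$

This completes the proof of the main theorem. Since (5) remains true when $\alpha$ decreases, all accumulation points are also stationary with the common parameter $a$.

For completeness, we record the support identification result [7, Theorem 9]. The argument is essentially the original one, and we state the hypotheses that it uses implicitly.

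**Definition 7.** A point $z^*\in S$ is *nondegenerate* if it has exactly $s$ nonzero entries. It satisfies *strict complementarity* if $\nabla_if(z^*)$ vanishes precisely for $i\in\operatorname{supp}(z^*)$.

**Theorem 8.** *Let $z^k\to z^*\in S$, and denote the supports by $\Gamma^k$ and $\Gamma^*$. Suppose that $\nabla f(z^*)$ vanishes on $\Gamma^*$, as it does when $z^*$ is stationary. Consider the properties*

$$\text{(A)}\quad\Gamma^k=\Gamma^*\text{ for all large }k,\qquad\qquad\text{(B)}\quad\|(\nabla f(z^k))_{\Gamma^k}\|\to0.$$

*(i) If $z^*$ is nondegenerate and all $z^k$ lie in $S$, then (A) and (B) hold.*

*(ii) If $z^*$ satisfies strict complementarity, then (A) and (B) are equivalent.*

*Proof.* For large $k$ we have $\Gamma^*\subseteq\Gamma^k$, and (A) implies (B) by continuity. In (i), $|\Gamma^k|\le s=|\Gamma^*|$ forces (A). In (ii), if (A) fails, some index $j\notin\Gamma^*$ belongs to infinitely many $\Gamma^k$. Then (B) would give $\nabla_jf(z^*)=0$, contrary to strict complementarity. $\square$

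## 3. Larger Stepsizes and an Example

This section is not needed for Theorem 6. It shows that a third choice of comparison point, $y=x^{k+1}$, recovers the range $2/L$ familiar from unconstrained gradient descent.

**Proposition 9.** *Under Assumptions 3 and 4, the conclusions of Theorem 6 hold for $0<\bar\alpha<2/L$.*

*Proof.* We repeat the induction on $\|r(x^k)\|\le\|r(x^0)\|$. Now $\min\{\bar\alpha,1/L\}\le\alpha_k^0\le\bar\alpha$, and every $\alpha\le1/(L+\sigma)$ still passes (7). Hence $\alpha_k$ is defined and lies in $[a,\bar\alpha]$, and (10) holds.

Write $d^k=x^{k+1}-x^k$. A step produced by the line search satisfies $\delta_k\ge\sigma\|d^k\|^2$. Any other step preserves the support, so $d^k=-\alpha_kv^k$ and $q_{\alpha_k}(x^k,x^{k+1})=-\|d^k\|^2/\alpha_k$. Taking $y=x^{k+1}$ in (10) then gives $\delta_k\ge(2/\alpha_k-L)\|d^k\|^2$. In both cases,

$$\delta_k\ge\min\{\sigma,\,2/\bar\alpha-L\}\,\|d^k\|^2\ge0.$$

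This completes the induction and gives $\delta_k\to0$ and (i). The left side of (10) therefore tends to zero, and passing to the limit with $y$ fixed gives (ii). $\square$

**Example 10.** Take $s=1$, $m=2$, and $n=3$. For $t\in(0,\pi)$ and $R\ge2t/\sin t$, set

$$r(x)=(R+\cos t-\cos x_1,\ 0)^\top,\qquad x^0=(t,0,0)^\top,\qquad\bar\alpha=\frac{2t}{R\sin t}\le1.$$

Assumptions 3 and 4 hold with $U_{2s}=\mathcal J_{2s}=1$, so $L=1+R$. At $\pm x^0$, the gradient is $\pm(R\sin t,0,0)^\top$ and the quotient in (6) is $1/\sin^2t\ge\bar\alpha$. The trial point is thus $\mp x^0$. It has the same support and is accepted, so $x^k=(-1)^kx^0$.

The steps do not tend to zero. Neither accumulation point is stationary, since the gradient does not vanish on its support. On the other hand,

$$\bar\alpha L=\frac{2t}{\sin t}\Big(1+\frac1R\Big)\longrightarrow2\qquad(t\to0,\ R\to\infty).$$

Hence the factor 2 in Proposition 9 cannot be replaced by a larger absolute constant.

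## 4. Conclusion

Under the restricted Jacobian assumptions of [7] and the condition $\bar\alpha<1/L$, the convergence theorem for ANIHT follows from inequality (9) with two choices of comparison point. The localization radius disappears from both the proof and the stepsize condition. A third choice extends the theorem to $\bar\alpha<2/L$, where the factor 2 is best possible in general. As in [7], the result describes accumulation points when they exist, and does not assert convergence of the whole sequence or recovery of the signal.
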